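\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LL}{\mathbf{L}}
\newcommand{\DL}{\mathbf{DL}}
\newcommand{\Lat}{\mathbf{Lat}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The complexity of basic lattice-based logics:\\ from signatures to refutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The complexity of basic lattice-based logics}
\institute{}
\maketitle

\begin{abstract}
Basic LE-logics are the logics of normal lattice expansions. We classify their complexity for every finite signature, with formulas written as strings. There are three cases, which can be read off the arities and order-types and do not change when residuals are added. If all connectives are at most unary, the logic is logspace equivalent to the word problem for free bounded lattices and lies in $\cc{LOGCFL}\subseteq\cc{NC}^2$. Otherwise it is $\cc{P}$-complete or $\cc{PSPACE}$-complete. The $\cc{PSPACE}$ lower bound holds for a whole interval of axiomatic extensions, including the implication-free fragment of the full Lambek calculus with exchange and weakening. For basic distributive LE-logics without residuals, we give a refutation calculus whose derivations have quadratically many steps, and conclude that all these logics are $\cc{coNP}$-complete.
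\end{abstract}

\section{Introduction}

A refutation calculus certifies invalidity by finite derivations \cite{GPS}. De Domenico, Greco, Palmigiano, Piazza and Sabatini \cite{source} have given refutation display calculi, and from them terminating tableaux, for all basic LE-logics \cite{CoPa}. Their construction is uniform in the signature. It leaves open how expensive refutation has to be and how this cost depends on the signature. They also ask for refutation calculi for distributive LE-logics, and propose hybrid calculi with anticut rules.

Complexity bounds are known for particular signatures. The word problem for free lattices was solved by Whitman \cite{Whitman}, and is in polynomial time \cite{Cosmadakis,HRB}. Polynomial time also suffices for lattice-based modal logic with boxes and diamonds \cite{LEALC}. On the other hand, multiplicative-additive linear logic \cite{LMSS} and the full Lambek calculus are $\cc{PSPACE}$-complete, and hardness extends to many of their extensions \cite{HT} and fragments \cite{KKS}. These lower bounds concern associative calculi with an implication or a negation, whereas a basic LE-logic may have a single binary operator with no further properties.

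In this paper, we treat all finite signatures. We divide them into \emph{unary}, \emph{narrow} and \emph{wide} ones (Definition~\ref{def:classes}); for instance, a single fusion or implication makes a signature wide. For formulas written as strings, we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Signature & Basic LE-logic & Basic distributive LE-logic\\
 & (with or without residuals) & (without residuals)\\
\hline
unary & as for pure lattices; in $\cc{LOGCFL}$ & $\cc{coNP}$-complete\\
narrow & $\cc{P}$-complete & $\cc{coNP}$-complete\\
wide & $\cc{PSPACE}$-complete & $\cc{coNP}$-complete\\
\hline
\end{tabular}
\end{center}
Under the usual complexity assumptions, dropping distributivity therefore always changes the complexity, and the signature determines in which direction. Short refutations exist in five of the six cases. In the remaining case no calculus has them, with or without anticut, unless $\cc{NP}=\cc{PSPACE}$. In that case we also show, unconditionally, that falsifying a sequent of size $O(m^2)$ can require an algebra with $2^{2^m}$ elements.

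Like Ladner's theorem for modal logic \cite{Ladner}, the $\cc{PSPACE}$ lower bound holds throughout an interval of logics. Its countermodels are ideal lattices of finite commutative rings, which are classical examples of residuated lattices \cite{WD}. Both lower bounds use formulas that force the order of inference steps, in the spirit of the locks and keys of \cite{LMSS}. The upper bounds use an interpretation in a free group, a device familiar from the Lambek calculus \cite{Pentus}.

\paragraph{\textbf{Structure of the paper.}}
Section~\ref{sec:prelim} fixes the logics and a calculus for them. Section~\ref{sec:main} states the classification, whose upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:dist} treats the distributive logics, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{source,GJLPT}.

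\paragraph{\textbf{Basic normal LE-logics.}}
A \emph{signature} $\cL=(\cF,\cG)$ consists of two disjoint finite families of connectives. Each connective $h$ has an arity $n_h$ and an order-type $\eps_h\in\{1,\partial\}^{n_h}$. We call $h$ \emph{polyadic} if $n_h\geq2$. Formulas are built from atoms by $\top,\bot,\wedge,\vee$ and these connectives. On lattices, lattice operations, $\leq$, $\vdash$ and $\nvdash$, the superscript $\partial$ denotes the order dual, and the superscript $1$ has no effect.

An \emph{LE} is a bounded lattice with an operation for each connective, subject to normality. In its $i$-th coordinate, each $f\in\cF$ sends finite $\vee^{\eps_f(i)}$ to $\vee$, and each $g\in\cG$ sends finite $\wedge^{\eps_g(i)}$ to $\wedge$, the empty cases included. The \emph{basic LE-logic} $\LL$ is the set of sequents $\varphi\vdash\psi$ valid in all LEs; we also write $\varphi\leq\psi$ for such a sequent. The \emph{basic distributive LE-logic} $\DL$ is the set of sequents valid in all distributive LEs. For the empty signature we write $\Lat$ for $\LL$. Nullary connectives are unconstrained, so we treat them as atoms.

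Adding the residuals $f^\sharp_i$ and $g^\flat_i$ of all connectives gives the fully residuated logic $\LL^*$, which is conservative over $\LL$ \cite[Theorem 2.4]{CGPT}. A residual in a coordinate of type $1$ belongs to the opposite family, and a residual in a coordinate of type $\partial$ to the same family. We prove upper bounds for $\LL^*$ and lower bounds for $\LL$, so they hold for any choice of residuals. \emph{Duality} means exchanging $\cF$ with $\cG$ and reversing the order.

The signature is fixed and the sequent is the input. Formulas are strings, without sharing of subformulas, and $|\varphi|$ is the number of nodes in the generation tree of $\varphi$. All reductions are logspace many-one reductions.

\paragraph{\textbf{Display sequents as trees.}}
Sequents of the display calculus $\mathrm{D.LE}$ are built from formulas by structural counterparts $\hat f,\check g$ of the connectives and their residuals. Up to display equivalence, a sequent is an unrooted tree. Its leaves are formulas, signed $+$ in precedent position and $-$ in succedent position. An inner node is labelled by some $h\in\cF\cup\cG$ and has ports $0,\ldots,n_h$. Seen from port $0$ it is the structural counterpart of $h$, and seen from port $i\geq1$ it is that of the $i$-th residual of $h$. Each port takes structures of one fixed sign, and an edge between two inner nodes joins ports of opposite signs.

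We use the following calculus $\mathrm T$ on these trees. Its rules are described from conclusion to premises.
\begin{itemize}
\item \emph{Axioms}: $p\vdash p$, and every sequent with a leaf $+\bot$ or $-\top$.
\item \emph{Choice}: replace a leaf $+(\varphi_1\wedge\varphi_2)$ or $-(\varphi_1\vee\varphi_2)$ by one of the $\varphi_i$.
\item \emph{Branching}: replace a leaf $+(\varphi_1\vee\varphi_2)$ or $-(\varphi_1\wedge\varphi_2)$ by $\varphi_1$ in one premise and by $\varphi_2$ in another.
\item \emph{Opening}: replace a leaf $+f(\overline\varphi)$ by $\hat f(\overline\varphi)$, or a leaf $-g(\overline\varphi)$ by $\check g(\overline\varphi)$.
\item \emph{Closing}: pass from $\hat f(\overline\Upsilon)\vdash f(\overline\varphi)$ to all the sequents $\Upsilon_i\vdash^{\eps_f(i)}\varphi_i$, or from $g(\overline\varphi)\vdash\check g(\overline\Upsilon)$ to all the sequents $\varphi_i\vdash^{\eps_g(i)}\Upsilon_i$.
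\end{itemize}
In the last two rules, $f$ and $g$ range over the residuals too.

\begin{lemma}\label{lem:T}
A sequent is valid in all fully residuated LEs iff it is derivable in $\mathrm T$.
\end{lemma}
\begin{proof}
The rules are sound by normality and residuation. For completeness we use that $\mathrm{D.LE}$, with logical rules for the residuals, is complete and has cut elimination \cite{GJLPT,CGPT}. Identify each nullary structural connective with its formula. Every rule of cut-free $\mathrm{D.LE}$ then becomes trivial or an instance of a rule of $\mathrm T$, except for the two weakening rules. These replace a leaf $+\top$ or $-\bot$ by any structure of the same sign. In $\mathrm T$ such a leaf is never principal and never occurs in $p\vdash p$. Making the replacement throughout a derivation therefore gives a derivation.\qed
\end{proof}

We also use two facts about free bounded lattices \cite{Whitman}. Generators are join-prime and meet-prime. Moreover, \emph{Whitman's condition} holds: if $\bigwedge_i a_i\leq\bigvee_j b_j$ for finite families, then some $a_i$ is below the join or some $b_j$ is above the meet.

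\section{A trichotomy for LE-logics}\label{sec:main}

\begin{definition}\label{def:classes}
A signature is \emph{unary} if it has no polyadic connective. It is \emph{wide} if it has a polyadic connective $h$ such that
\begin{itemize}
\item some coordinate of $h$ has type $1$, or
\item the family not containing $h$ has a connective with a coordinate of type $\partial$.
\end{itemize}
It is \emph{narrow} if it is neither unary nor wide.
\end{definition}

\begin{example}
A signature of boxes, diamonds and negations is unary. A joint denial, i.e.\ some $g\in\cG$ of order-type $(\partial,\partial)$, gives a narrow signature. This signature stays narrow if we add boxes, diamonds, or negations in $\cG$. It becomes wide if we add a negation in $\cF$.
\end{example}

\begin{theorem}\label{thm:main}
For every finite signature $\cL$, the following hold for both $\LL$ and $\LL^*$.
\begin{enumerate}
\item If $\cL$ is unary, the logic is logspace equivalent to $\Lat$ and lies in $\cc{LOGCFL}$.
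\item If $\cL$ is narrow, the logic is $\cc P$-complete.
\item If $\cL$ is wide, the logic is $\cc{PSPACE}$-complete.
\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:unary} and Theorems~\ref{thm:wide} and~\ref{thm:narrow}.

\section{Upper bounds}\label{sec:upper}

Fix a sequent $\varphi\vdash\psi$, possibly with residuals. A sequent is \emph{reachable} if it arises from $\varphi\vdash\psi$ by passing repeatedly to premises in $\mathrm T$. We regard its leaves as subformula occurrences in $\varphi$ and $\psi$.

A path of inner nodes with unary labels spells a word: write $h$ on entering a node labelled $h$ through port $1$, and $h^{-1}$ on entering it through port $0$. Since adjacent ports have opposite signs, this word is reduced in the free group on the unary connectives of $\cL$. So the path is determined by a group element.

The \emph{letter} of a unary $h\in\cF\cup\cG$ is $h$, and the letter of its residual is $h^{-1}$. Consider a leaf whose main connective has letter $\ell$, and read the adjacent path starting from this leaf. Opening prefixes $\ell$ to the word. Closing requires the word to begin with $\ell^{-1}$, and removes that letter. In both cases the word is multiplied on the left by $\ell$.

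Accordingly, we assign a group element $\gamma(u)$ to each occurrence $u$. The two roots get $1$. If $u'$ is the argument of a unary connective at $u$ with letter $\ell$, then $\gamma(u')=\ell\gamma(u)$. Every other child gets the same element as its parent.

\begin{lemma}\label{lem:count}
If $\cL$ is not wide, there are polynomially many reachable sequents. If $\cL$ is unary, each of them is a path from some $u$ in $\varphi$ to some $v$ in $\psi$, with word $\gamma(u)\gamma(v)^{-1}$.
\end{lemma}
\begin{proof}
The second statement follows from the remarks above. Let $\cL$ be narrow and, by duality, let $\cG$ contain a polyadic connective. Then all polyadic connectives lie in $\cG$ and are antitone in every coordinate, and the non-constant members of $\cF$ are unary and monotone. This remains true after adding the residuals. So every precedent structure is a path, and all ports of a polyadic node take precedent structures. Hence a sequent is either a path or a star with one polyadic centre.

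Call a word a \emph{$(u,v)$-word} if it equals
\[\gamma(u)\,\gamma(u')^{-1}\gamma(v')\,\gamma(v)^{-1}\]
for some occurrences $u',v'$. We show that reachable sequents have the following form, where the legs of a star are read from their leaves.
\begin{itemize}
\item A path from $u$ to $v$ spells a $(u,v)$-word.
\item In a star whose centre was created by opening $v$, the \emph{old} leg, with leaf $u$, spells a $(u,v)$-word. Each leg created by that opening, with leaf $u$, spells $\gamma(u)\gamma(v)^{-1}$.
\end{itemize}
Lattice rules, unary rules and polyadic openings preserve this description. A polyadic closing at a leaf $z$ requires the leg of $z$ to be empty, and attaches each other leg to an argument $x$ of $z$. A word $\gamma(u)\gamma(v)^{-1}$ is a $(u,x)$-word, with $u'=v$ and $v'=x$. If the old leg is among those attached, then $z$ ends an empty new leg. In that case $\gamma(x)=\gamma(z)=\gamma(v)$, so the old leg also spells a $(u,x)$-word.

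Thus a reachable sequent is determined by a bounded number of occurrences.\qed
\end{proof}

\begin{proposition}\label{prop:upper}
$\LL^*$ is in $\cc{PSPACE}$. If $\cL$ is not wide, then $\LL^*$ is in $\cc P$.
\end{proposition}
\begin{proof}
Each premise has fewer formula nodes than its conclusion, and no more nodes in total. So proof search in $\mathrm T$ runs in alternating polynomial time. If $\cL$ is not wide, list the reachable sequents by Lemma~\ref{lem:count} and decide their derivability in order of the number of formula nodes.\qed
\end{proof}

\begin{proposition}\label{prop:unary}
If $\cL$ is unary, then $\LL^*$ reduces to $\Lat$. Moreover, $\Lat$ is in $\cc{LOGCFL}$.
\end{proposition}
\begin{proof}
Call an occurrence \emph{choice} or \emph{branching} according to the rule that applies to it, \emph{modal} if its main connective is unary, \emph{winning} if it is $+\bot$ or $-\top$, and \emph{passive} otherwise. Let $u$ and $v$ lie in different formulas of $\varphi\vdash\psi$. A modal $u$ with letter $\ell$ is \emph{enabled at} $v$ if it has the form $+f$ or $-g$, or if the reduced form of $\gamma(u)\gamma(v)^{-1}$ begins with $\ell^{-1}$. We say that $u$ and $v$ \emph{match} if they are the same atom and $\gamma(u)=\gamma(v)$. For a reachable path with leaves $u,v$, these conditions say that a rule applies at $u$, and that the path has the form $p\vdash p$, respectively.

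Both conditions are decidable in logarithmic space. Indeed, the word problem of a free group is in logarithmic space \cite{LZ}, and the first letter of a reduced form is the letter following the longest prefix equal to $1$.

Take new atoms $x_u$ and $e_{uv}=e_{vu}$, and put
\[Z(u)=\{x_v\mid v\text{ is enabled at }u\}\cup\{e_{uv}\mid u\text{ matches }v\}.\]
For $u$ in $\varphi$, with children $u_1,u_2$ or child $u'$, define the lattice formula
\[
U_u=\begin{cases}
U_{u_1}\wedge U_{u_2}&\text{if $u$ is choice,}\\
U_{u_1}\vee U_{u_2}&\text{if $u$ is branching,}\\
\bigwedge Z(u)\wedge(x_u\vee U_{u'})&\text{if $u$ is modal,}\\
\bigwedge Z(u)&\text{if $u$ is passive,}\\
\bot&\text{if $u$ is winning.}
\end{cases}
\]
For $v$ in $\psi$, define $V_v$ by the order-dual clauses. These formulas are computable in logarithmic space. We claim that a reachable path $(u,v)$ is derivable iff $U_u\leq V_v$. At the two roots this gives the reduction. We first record two facts, whose duals also hold.

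(a) \emph{If $u$ is enabled at $v$, then $x_u\leq V_v$.} This follows by induction on $v$, since $\gamma$ does not change across lattice connectives.

(b) \emph{Let $(u,v)$ be reachable and $z\leq V_v$, where either $z\in Z(u)$, or $z=x_u$ and $u$ is not enabled at $v$. Then $(u,v)$ is derivable.} We use induction on $v$. The winning case is an axiom. The two lattice cases follow from the inductive hypothesis, as $z$ is join-prime. In the other cases, either $z\in Z(v)$, or $v$ is modal and $z\leq x_v\wedge V_{v'}$. The first alternative forces $z=e_{uv}$, so $(u,v)$ is an axiom. The second forces $z=x_v\in Z(u)$. Then $v$ is enabled at $u$, and the inductive hypothesis applies to the premise $(u,v')$.

The left-to-right direction of the claim is an induction on derivations, with (a) for the modal rules. For the converse, assume $U_u\leq V_v$ and use induction on $|u|+|v|$. The cases in which $u$ or $v$ is winning or branching are immediate. Otherwise $U_u$ is given as a meet and $V_v$ as a join. By Whitman's condition and symmetry, we may assume that one of the listed meetands of $U_u$ is below $V_v$. If this is some $U_{u_i}$, use the inductive hypothesis. If it belongs to $Z(u)$, use (b). If it is $x_u\vee U_{u'}$, use the inductive hypothesis for $(u',v)$ when $u$ is enabled at $v$, and (b) when it is not. This proves the claim.

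Finally, a $\mathrm T$-derivation of a pure lattice sequent $\varphi\vdash\psi$ has at most $|\varphi||\psi|$ nodes, by induction (cf.\ \cite{HH}). An alternating machine can search for it while storing two pointers. By Ruzzo's theorem \cite{Ruzzo}, alternating logarithmic space with accepting trees of polynomial size is $\cc{LOGCFL}$.\qed
\end{proof}

Conversely, $\Lat$ is a fragment of every $\LL$, since any bounded lattice becomes an LE with each $f$ constantly $\bot$ and each $g$ constantly $\top$.

\section{Lower bounds}\label{sec:lower}

\paragraph{\textbf{Wide signatures.}}
Let $\mathbb I_n$ be the lattice of ideals of the finite commutative ring
\[R_n=\mathbb F_2[X_1,Y_1,\ldots,X_n,Y_n]/(X_1^2,Y_1^2,\ldots,X_n^2,Y_n^2).\]
The coefficient of $\prod_iX_iY_i$ in $rs$ is a nondegenerate symmetric bilinear form in $r$ and $s$. The orthogonal complement $\neg I$ of an ideal $I$ is its annihilator, so $\neg$ is an order-reversing involution of $\mathbb I_n$. Put $I^1=I$ and $I^\partial=\neg I$, and interpret any signature by products of ideals:
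\[f(\overline I)=\prod_i I_i^{\eps_f(i)},\qquad g(\overline I)=\neg\prod_i\neg\bigl(I_i^{\eps_g(i)}\bigr).\]
Since products distribute over sums, $\mathbb I_n$ is an LE.

\begin{theorem}\label{thm:wide}
Let $\cL$ be wide. Every set of $\cL$-sequents that contains $\LL$ and is valid in all the algebras $\mathbb I_n$ is $\cc{PSPACE}$-hard.
\end{theorem}
\begin{proof}
The map $\neg$ exchanges the two clauses above. So, by duality, we may assume that the connective in Definition~\ref{def:classes} is some $f\in\cF$. We define a formula $K(x,y)$. If $f$ has a coordinate of type $1$, put $x$ there. Otherwise take $g\in\cG$ with a coordinate of type $\partial$, put $x$ in that coordinate, and put the resulting $g$-formula in a coordinate of $f$. In both cases put $y$ in another coordinate of $f$, of type $\delta$. Fill each remaining position with $\top$ if the whole formula is monotone in it, and with $\bot$ if it is antitone.

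In every LE, $K$ preserves finite joins in $x$ and sends $\vee^\delta$ to $\vee$ in $y$. In $\mathbb I_n$ we have $K(x,y)=x\cdot y^\delta$. Let
\[t_0=\top,\qquad t_i(y_1,\ldots,y_i)=K(t_{i-1}(y_1,\ldots,y_{i-1}),y_i).\]

\emph{The reduction.} Let $\Phi=Q_1x_1\cdots Q_mx_m\,D$ be a closed quantified Boolean formula, where $m\geq1$ and $D$ is a disjunction of consistent conjunctions of literals. Truth of such formulas is $\cc{PSPACE}$-complete \cite{SM}. For $\alpha\in\{0,1\}^k$, let $\Phi_\alpha$ result from fixing the first $k$ variables to $\alpha$. Put $n=2m$. For $i\leq n$ take atoms $a_i,b_i,r_i$, and let
\[d_i=a_i\vee^\delta b_i,\qquad c_i=r_i\wedge^\delta d_i.\]
For a word $w\in\{a,b,c,d\}^n$, let $[w]$ be $t_n$ applied to the letters of $w$, the $i$-th letter carrying the index $i$. We divide words into $m$ blocks of length two. The set $\cW$ consists of the following words.
\begin{itemize}
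\item If $Q_j=\exists$, the words $d^{2j-2}\,bc\,c^{n-2j}$ and $d^{2j-2}\,cb\,c^{n-2j}$.
\item If $Q_j=\forall$, the word $d^{2j-2}\,bb\,c^{n-2j}$.
\item For each disjunct of $D$, the word whose $j$-th block is $ad$ if the disjunct requires $x_j=0$, is $da$ if it requires $x_j=1$, and is $dd$ otherwise.
\end{itemize}
Let $W=\bigvee_{w\in\cW}[w]$. The sequent $[c^n]\vdash W$ is computable in logarithmic space. We show that it belongs to $\LL$ if $\Phi$ is true, and fails in $\mathbb I_n$ if $\Phi$ is false.

\emph{Suppose that $\Phi$ is true.} We have $a_i,b_i,c_i\leq^\delta d_i=a_i\vee^\delta b_i$, so a letter $c$ can be split into $a$ and $b$. Let $u$ be any word of $j-1$ blocks and let $\overline c=c^{n-2j}$. If $Q_j=\exists$, splitting the first or the second letter of block $j$ gives
\begin{equation}\label{eq:exists}
[u\,cc\,\overline c]\leq[u\,ac\,\overline c]\vee W\qquad\text{and}\qquad[u\,cc\,\overline c]\leq[u\,ca\,\overline c]\vee W.
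\end{equation}
If $Q_j=\forall$, splitting the first letter and then the second letter of $bc$ gives
\begin{equation}\label{eq:forall}
[u\,cc\,\overline c]\leq[u\,ac\,\overline c]\vee[u\,ba\,\overline c]\vee W.
\end{equation}
Say that the block $ac$ \emph{represents} $0$ and that $ca$ and $ba$ represent $1$, and extend this to words blockwise. We claim that $[u\,c^{n-2k}]\leq W$ whenever $u$ represents $\alpha\in\{0,1\}^k$ and $\Phi_\alpha$ is true. For $k=m$, the word $u$ is letterwise $\leq^\delta$ the word of a disjunct satisfied by $\alpha$. The claim follows by downward induction from \eqref{eq:exists} and \eqref{eq:forall}. For $k=0$ it gives $[c^n]\leq W$.

\emph{Suppose that $\Phi$ is false.} Evaluate the atoms so that $a_i^\delta=(X_i)$, $b_i^\delta=(Y_i)$ and $r_i^\delta=(X_i+Y_i)$. Then $c_i^\delta=(X_i+Y_i)$ and $d_i^\delta=(X_i,Y_i)$. Let $E_i$ be the plane spanned by $X_i$ and $Y_i$. Multiplication embeds $E_1\otimes\cdots\otimes E_n$ into the degree $n$ part of $R_n$. Read $a,b,c$ in position $i$ as the vectors $X_i$, $Y_i$, $X_i+Y_i$, and read $d$ as the whole plane. Each word $w$ then spans a subspace of the tensor product, and $[w]$ is the ideal generated by this subspace. The degree $n$ part of $W$ is the sum of the subspaces for $w\in\cW$. It therefore suffices to find a linear functional that is $1$ on $c^n$ and vanishes on all words of $\cW$.

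For every $\alpha\in\{0,1\}^k$ with $\Phi_\alpha$ false, we construct a functional $\lambda_\alpha$ on $E_{2k+1}\otimes\cdots\otimes E_n$ such that
\begin{enumerate}
\item $\lambda_\alpha(c^{n-2k})=1$;
\item $\lambda_\alpha$ vanishes on the last $m-k$ blocks of the words for $Q_j$, for all $j>k$;
\item $\lambda_\alpha$ vanishes on the last $m-k$ blocks of the word of every disjunct consistent with $\alpha$.
\end{enumerate}
For $k=m$ take the identity of $\mathbb F_2$; no disjunct is consistent with $\alpha$. For $k<m$ put
\[\lambda_\alpha=\mu_0\otimes\lambda_{\alpha0}+\mu_1\otimes\lambda_{\alpha1},\]
where $\mu_0,\mu_1$ are the following functionals on block $k+1$. Here $a^*,b^*$ is the basis dual to $a,b$, and a summand with $\mu_v=0$ is omitted.
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
&\mu_0&\mu_1\\ \hline
Q_{k+1}=\exists\ \ (\text{so }\Phi_{\alpha0},\Phi_{\alpha1}\text{ are false})&(a^*+b^*)\otimes b^*&b^*\otimes a^*\\
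Q_{k+1}=\forall,\ \Phi_{\alpha0}\text{ false}&a^*\otimes b^*&0\\
Q_{k+1}=\forall,\ \Phi_{\alpha0}\text{ true}\ \ (\text{so }\Phi_{\alpha1}\text{ is false})&0&b^*\otimes a^*
\end{array}
\]
In every row $\mu_0+\mu_1$ is $1$ on $cc$, which gives property 1. It vanishes on $bc$ and $cb$ in the first row, and on $bb$ in the others. This gives property 2 for $j=k+1$, and for larger $j$ that property is inherited. Finally, $\mu_0$ vanishes on $da$ and $\mu_1$ vanishes on $ad$. A disjunct consistent with $\alpha$ is either consistent with $\alpha v$ or requires $x_{k+1}=1-v$. In both cases the summand $\mu_v\otimes\lambda_{\alpha v}$ vanishes on its word, which gives property 3. The functional for $k=0$ is the one required.\qed
\end{proof}

\begin{corollary}\label{cor:sub}
Let $\mathcal K$ be a class of lattices with a binary product that distributes over binary joins on both sides. If $\mathcal K$ contains the ideal lattices of all finite commutative rings, then its equational theory in $\wedge,\vee,\cdot$ is $\cc{PSPACE}$-hard.
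\end{corollary}
\begin{proof}
Take $K(x,y)=x\cdot y$ and start from $t_1=y_1$. The proof above then needs no constants and no empty joins.\qed
\end{proof}

The $\mathbb I_n$ are commutative, integral and involutive residuated lattices. So the corollary applies to the $\{\wedge,\vee,\cdot\}$-fragment of the full Lambek calculus, associative or not, with or without exchange and weakening. It also applies to the corresponding two-sided sequents of multiplicative-additive linear logic.

The same sequents give a lower bound that needs no complexity assumption.

\begin{corollary}\label{cor:models}
If $\cL$ is wide, then for every $m\geq1$ there is an invalid sequent with $O(m^2)$ nodes such that every LE falsifying it has at least $2^{2^m}$ elements.
\end{corollary}
\begin{proof}
Apply the reduction to the false formula
\[\exists x_1\cdots\exists x_m\forall x_{m+1}\cdots\forall x_{2m}\ \bigvee_{j\leq m}(x_j\neq x_{m+j}),\]
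whose matrix is written with $2m$ disjuncts. Fix an LE and a valuation with $[c^n]\nleq W$. For each $\alpha\in\{0,1\}^m$, the inequalities \eqref{eq:exists} and \eqref{eq:forall} give a word $u_\alpha$ representing $\alpha$, and a word $v_\alpha$ representing some $\beta\in\{0,1\}^m$, with $[u_\alpha v_\alpha]\nleq W$. Every word representing an assignment that satisfies the matrix has value below $W$. Hence $\beta=\alpha$, and $[u_{\alpha'}v_\alpha]\leq W$ for all $\alpha'\neq\alpha$.

Let $e_\alpha$ be the value of $t_{2m}$ on $u_\alpha$. Applying $K$ successively with the letters of $v_\alpha$ is a join-preserving map that sends each $e_{\alpha'}$ to $[u_{\alpha'}v_\alpha]$. So $e_\alpha\nleq\bigvee_{\alpha'\neq\alpha}e_{\alpha'}$. Distinct subsets of $\{0,1\}^m$ therefore give distinct joins.\qed
\end{proof}

\paragraph{\textbf{Narrow signatures.}}
By duality, let $g\in\cG$ be polyadic and antitone in every coordinate. We write $g(x,y)$ for $g(x,y,\top,\ldots,\top)$ and use no other connective of $\cL$. A triple of formulas $(A,B,C)$ is \emph{valid} if $A\leq g(B,C)$. In each component, valid triples are closed downwards and under joins. The \emph{conjuncts} of a formula are obtained by splitting its outermost meets as far as possible.

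\begin{lemma}\label{lem:triple}
Let $(A,B,C)$ be valid, with no conjunct $\bot$ in any component. Then
\begin{enumerate}
\item[(i)] $A$ has a conjunct $g(X,Y)$ with $B\leq X$ and $C\leq Y$; or
\item[(ii)] some component has a conjunct that is a join, and replacing the component by any disjunct of this join gives a valid triple.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow a $\mathrm T$-derivation of $A\vdash\check g(B,C)$ upwards through its initial choice steps. We reach $A'\vdash\check g(B',C')$, where each primed formula is a meet of conjuncts of the original one. All leaves are positive and none is $\bot$, so this sequent is not an axiom and no opening applies. Closing is possible only at $A'$, since the other leaves do not face port $0$. As $A\leq A'$, $B\leq B'$ and $C\leq C'$, a closing step gives (i) and a branching step gives (ii).\qed
\end{proof}

\begin{theorem}\label{thm:narrow}
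If $\cL$ is narrow, then $\LL$ is $\cc P$-hard.
\end{theorem}
\begin{proof}
We reduce from the evaluation of layered monotone circuits, which is $\cc P$-complete \cite{GHR}, in the following form. Each level has gates $1,\ldots,N$, and the values at level $0$ are given. For each level $\ell$ below the top there is a set $S_\ell$ of triples of gates. Gate $j$ of level $\ell+1$ is true iff there is $(j,k,k')\in S_\ell$ such that $k$ and $k'$ are true at level $\ell$.

Take atoms $p_j,q_j,s_j,z_j$ for $1\leq j\leq N$, and put
\begin{gather*}
P_j=p_j\wedge g(p_1,s_j)\wedge\bigwedge_{i<k}g(q_i,z_k),\qquad
T_j=q_j\wedge\bigwedge_k g(p_k,z_k),\\
C^\ell=\bigwedge_{(j,k,k')\in S_\ell}(s_j\vee z_k\vee z_{k'}).
\end{gather*}
Define $A^\ell_j=P_j\wedge(T_j\vee A^\ell_{j+1})$ for $j\leq N$, where
\begin{align*}
A^0_{N+1}&=\top,& D^0&=\bigvee\{p_j\mid j\text{ is true at level }0\},\\
A^{\ell+1}_{N+1}&=g(D^\ell,\top),& D^{\ell+1}&=g(A^\ell_1,C^\ell).
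\end{align*}
Thus the gates of one level correspond to nested subformulas of a single formula. Each clause makes at most one recursive call, so the formulas have polynomial size and can be written in logarithmic space. It suffices to prove, by induction on $\ell$:
\begin{quote}
if gate $j$ of level $\ell$ is true, then $A^\ell_j\leq D^\ell$; if it is false, then $A^\ell_j\nleq D^\ell$ and $T_j\nleq D^\ell$.
\end{quote}

Consider the two-element lattice with $g$ constantly $\top$. Falsifying exactly the atoms of $D^0$ proves the second half of the claim for $\ell=0$, and the first half is clear. Falsifying a single atom shows, for $i,k\leq N$, that
\begin{equation}\label{eq:atoms}
A^\ell_i\leq p_k\iff i=k\iff T_i\leq q_k,\qquad A^\ell_i\nleq q_k,\qquad T_i\nleq p_k,
\end{equation}
and that $C^\ell$ is below no atom. For the inductive step write $A_h=A^{\ell+1}_h$, $B_i=A^\ell_i$ and $C=C^\ell$. Then $X\leq D^{\ell+1}$ means that $(X,B_1,C)$ is valid.

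\emph{Suppose that $j$ is true at level $\ell+1$}, as witnessed by $(j,k,k')\in S_\ell$. The triple $(A_{N+1},B_k,z_k)$ is valid by the inductive hypothesis, and every $(T_h,B_k,z_k)$ is valid. By downward induction on $h$, every $(A_h,B_k,z_k)$ is valid. Moreover $(A_j,T_i,z_k)$ is valid for $i<k$. By downward induction on $i$, so is $(A_j,B_1,z_k)$. The same holds for $k'$, and $(A_j,B_1,s_j)$ is valid too. Since $C\leq s_j\vee z_k\vee z_{k'}$, the triple $(A_j,B_1,C)$ is valid.

\emph{Suppose that $j$ is false at level $\ell+1$.} We show that none of the following triples is valid, where $k$ ranges over the false gates of level $\ell$. Item 1 then gives the claim.
\begin{enumerate}
\item $(X,Y,C)$ with $X\in\{A_j,T_j\}$ and $Y\in\{B_1,T_1\}$.
\item $(X,Y,s_{j'})$ with $X,Y$ as in item 1, except $(A_j,B_1,s_j)$.
\item $(A_j,B_i,z_k)$, $(T_j,B_i,z_k)$ and $(T_j,T_i,z_k)$, for $i<k$.
\item $(A_h,B_k,z_k)$ and $(A_h,T_k,z_k)$, for $j\leq h\leq N+1$.
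\end{enumerate}
Assume otherwise, and apply Lemma~\ref{lem:triple} to a valid listed triple of least size.

Alternative (i) is impossible. By \eqref{eq:atoms}, a conjunct $g(p_1,s_h)$ would require the triple $(A_h,B_1,s_h)$. A conjunct $g(q_i,z_k)$ would require a triple $(A_h,T_i,z_k)$ with $i<k$, and a conjunct $g(p_k,z_k)$ would require $(T_j,B_k,z_k)$. None of these is listed. The conjunct $g(D^\ell,\top)$ occurs only in item 4, where it would require $B_k\leq D^\ell$ or $T_k\leq D^\ell$, contrary to the inductive hypothesis.

To exclude (ii), we select a disjunct of each join so that the resulting, smaller triple is again listed.
\begin{itemize}
\item In items 1 and 2, replace $A_j$ by $T_j$, or $B_1$ by $T_1$. For a conjunct $s_{j'}\vee z_i\vee z_{i'}$ of $C$, select $s_{j'}$, unless this gives $(A_j,B_1,s_j)$. In that case $(j,i,i')\in S_\ell$, so some $k\in\{i,i'\}$ is false. Selecting $z_k$ gives a triple of item 3 or 4.
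\item In item 3, replace $A_j$ by $T_j$. Replace $B_i$ by $B_{i+1}$ if the first component is $A_j$, and by $T_i$ otherwise.
\item In item 4, replace $A_h$ by $A_{h+1}$ (where $h\leq N$), or $B_k$ by $T_k$.
\end{itemize}
This contradicts minimality.\qed
\end{proof}

\section{Refutation calculi for distributive LE-logics}\label{sec:dist}

In this section the signature is arbitrary, and the language has no residuals. We give a Gentzen-style calculus $\mathrm R$ for antisequents $\Gamma\nvdash\Delta$, where $\Gamma$ and $\Delta$ are finite multisets of formulas. Such an antisequent is \emph{correct} if $\bigwedge\Gamma\vdash\bigvee\Delta$ is not in $\DL$.

\begin{itemize}
\item Rules for lattice connectives:
\end{itemize}
\[
\frac{\Gamma,\varphi,\psi\nvdash\Delta}{\Gamma,\varphi\wedge\psi\nvdash\Delta}\qquad
\frac{\Gamma,\varphi_i\nvdash\Delta}{\Gamma,\varphi_1\vee\varphi_2\nvdash\Delta}\qquad
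\frac{\Gamma\nvdash\Delta}{\Gamma,\top\nvdash\Delta}
\]
\[
\frac{\Gamma\nvdash\varphi,\psi,\Delta}{\Gamma\nvdash\varphi\vee\psi,\Delta}\qquad
\frac{\Gamma\nvdash\varphi_i,\Delta}{\Gamma\nvdash\varphi_1\wedge\varphi_2,\Delta}\qquad
\frac{\Gamma\nvdash\Delta}{\Gamma\nvdash\bot,\Delta}
\]
\begin{itemize}
\item Rule $(M)$ for $\cF$ and $\cG$. Its conclusion $\Gamma\nvdash\Delta$ contains only atoms and formulas with main connective in $\cF\cup\cG$, and no atom is a member of both sides. An \emph{opener} is an $\cF$-formula in $\Gamma$ or a $\cG$-formula in $\Delta$. For each opener $\alpha=h(\overline\varphi)$, divide the $h$-formulas on the opposite side into $n_h$ possibly empty groups. Let $\Psi_{\alpha,i}$ consist of the $i$-th arguments of the formulas in the $i$-th group. The premises are, for all $\alpha$ and $i$,
\[\varphi_i\nvdash^{\eps_h(i)}\Psi_{\alpha,i}\quad\text{if }h\in\cF,\qquad\qquad\Psi_{\alpha,i}\nvdash^{\eps_h(i)}\varphi_i\quad\text{if }h\in\cG.\]
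\end{itemize}
If there are no openers, $(M)$ is an axiom. The rule is a polyadic form of the usual refutation rule for the modal logic $\mathbf K$ \cite{Goranko}.

\begin{example}
Let $f\in\cF$ have order-type $(1,1)$. The axioms $p\nvdash r$ and $q\nvdash r$ give $f(p,q)\nvdash f(r,q),f(p,r)$ by $(M)$, with $f(r,q)$ in the first group and $f(p,r)$ in the second.
\end{example}

\begin{theorem}\label{thm:dist}
The calculus $\mathrm R$ derives exactly the correct antisequents. Every derivation of $\varphi\nvdash\psi$ has at most $4|\varphi||\psi|$ nodes, and yields a countermodel on the powerset of at most that many points.
\end{theorem}
\begin{proof}
\emph{Soundness.} Given a set with an $(n_h+1)$-ary relation $R_h$ for each $h$, write $X^1=X$ and let $X^\partial$ be the complement of $X$. The powerset is a distributive LE under
\begin{align*}
w\in f(\overline X)&\iff\exists\overline w\,\bigl(R_f(w,\overline w)\text{ and }w_i\in X_i^{\eps_f(i)}\text{ for all }i\bigr),\\
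w\notin g(\overline X)&\iff\exists\overline w\,\bigl(R_g(w,\overline w)\text{ and }w_i\notin X_i^{\eps_g(i)}\text{ for all }i\bigr).
\end{align*}
By induction on derivations, we build such a model with a root at which all of $\Gamma$ is true and all of $\Delta$ is false. Lattice rules leave the model unchanged. For $(M)$, take the disjoint union of the models of the premises, with roots $w_{\alpha,i}$. Add a new root $w$ satisfying exactly the atoms that are members of $\Gamma$. For each opener $\alpha=h(\overline\varphi)$, add the tuple $(w,w_{\alpha,1},\ldots,w_{\alpha,n_h})$ to $R_h$. This tuple gives $\alpha$ its required value. It is not a witness for any $h$-formula on the opposite side, because a formula in the $i$-th group fails the condition at $w_{\alpha,i}$.

\emph{Completeness.} We use induction on the size of a correct antisequent. It has neither $\bot$ on the left nor $\top$ on the right. If it is the conclusion of a lattice rule, distributivity provides a correct premise. Otherwise it has the form required by $(M)$. By duality, it suffices to find the groups for an opener $f(\overline\varphi)$. Let $f(\overline\psi^1),\ldots,f(\overline\psi^r)$ be the $f$-formulas in $\Delta$. In some distributive LE $\mathbb A$ and under some valuation,
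\[f(\overline\varphi)\nleq f(\overline\psi^1)\vee\cdots\vee f(\overline\psi^r).\]
Work in the finite bounded sublattice of $\mathbb A^{\eps_f(i)}$ generated by $\varphi_i,\psi^1_i,\ldots,\psi^r_i$. There $\varphi_i$ is a join of join-prime elements. By normality, there are join-primes $j_i\leq^{\eps_f(i)}\varphi_i$ such that $f(\overline j)$ is not below the join displayed above. So for each $k$ there is a coordinate $i$ with $j_i\nleq^{\eps_f(i)}\psi^k_i$. Put $f(\overline\psi^k)$ in the $i$-th group. Since $j_i$ is join-prime, the $i$-th premise is correct.

\emph{Size.} Give a formula $\chi$ the weight $2|\chi|-1$. The weight of $h(\overline\varphi)$ then exceeds the sum, over its arguments, of their weights plus one. If $\Gamma$ and $\Delta$ have total weights $x$ and $y$, let the \emph{potential} of $\Gamma\nvdash\Delta$ be $(x+1)(y+1)$. It suffices to show that the potentials of the premises of a rule sum to less than the potential of its conclusion.

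This is clear for lattice rules. For $(M)$, let $x_\cF,x_\cG$ be the total weights of the $\cF$- and $\cG$-formulas in $\Gamma$, and define $y_\cF,y_\cG$ likewise for $\Delta$. In each premise, one side is a single argument of an opener. The other side consists of arguments of formulas from the same family on the opposite side. So the sum is at most
\[x_\cF(y_\cF+1)+y_\cG(x_\cG+1)\leq xy+x+y<(x+1)(y+1).\]
The potential of $\varphi\nvdash\psi$ is $4|\varphi||\psi|$, and the model has one point for each application of $(M)$.\qed
\end{proof}

\begin{corollary}\label{cor:dist}
For every finite signature, $\DL$ is $\cc{coNP}$-complete.
\end{corollary}
\begin{proof}
Derivations in $\mathrm R$ are certificates of invalidity of polynomial size. Hardness already holds for distributive lattices \cite{HRB}. Indeed, a disjunctive normal form $D$ is a tautology iff $\bigwedge_i(p_i\vee p_i')\vdash D'$ is in $\DL$, where $D'$ has $p_i'$ in place of $\neg p_i$.\qed
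\end{proof}

Following \cite{CR}, a \emph{refutation system} for a logic is any notion of derivation, checkable in polynomial time, that derives exactly its invalid sequents. This includes hybrid calculi with anticut, provided that the proofs of sequent premises count as part of the derivation. The system is \emph{polynomially bounded} if every invalid sequent has a derivation of polynomial size.

\begin{corollary}
The logic $\DL$ always has a polynomially bounded refutation system. So do $\LL$ and $\LL^*$ if $\cL$ is not wide. If $\cL$ is wide, they have one iff $\cc{NP}=\cc{PSPACE}$.
\end{corollary}
\begin{proof}
A logic has such a system iff it lies in $\cc{coNP}$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:dist}.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

Up to logspace reductions, the basic LE-logics of finite signatures have at most three complexities. The division reflects the shape of the sequents met in proof search, which are paths, stars, or trees with unboundedly many leaves. For the distributive logics without residuals the division disappears.

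We have not proved completeness for a standard class in the unary case. For pure lattices, logarithmic space bounds are stated in \cite{Cosmadakis,HRB}. We have neither used nor reproved them, but Proposition~\ref{prop:unary} transfers any such bound to all unary signatures. Our upper bounds in the unary, narrow and distributive cases count subformula occurrences, so formulas with shared subformulas need a separate analysis. Finally, Theorem~\ref{thm:wide} covers all axiomatic extensions valid in the algebras $\mathbb I_n$, while distributivity lowers the complexity to $\cc{coNP}$. It would be interesting to know which other axioms have this effect.

\begin{thebibliography}{99}

\bibitem{LEALC}
I.~van der Berg, A.~De Domenico, G.~Greco, K.~B. Manoorkar, A.~Palmigiano, and M.~Panettiere. Non-distributive description logic. In \emph{TABLEAUX 2023}. arXiv:2307.09561.

\bibitem{CGPT}
J.~Chen, G.~Greco, A.~Palmigiano, and A.~Tzimoulis. Syntactic completeness of proper display calculi. \emph{ACM Trans. Comput. Log.}, 23(4), 2022. arXiv:2102.11641.

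\bibitem{CoPa}
W.~Conradie and A.~Palmigiano. Algorithmic correspondence and canonicity for non-distributive logics. \emph{Ann. Pure Appl. Logic}, 170(9), 2019.

\bibitem{CR}
S.~A. Cook and R.~A. Reckhow. The relative efficiency of propositional proof systems. \emph{J. Symbolic Logic}, 44(1), 1979.

\bibitem{Cosmadakis}
S.~S. Cosmadakis. The word and generator problems for lattices. \emph{Inform. and Comput.}, 77(3), 1988.

\bibitem{source}
A.~De Domenico, G.~Greco, A.~Palmigiano, M.~Piazza, and A.~Sabatini. Refutation calculi for lattice-based logics: from display to tableaux. arXiv:2605.24717, 2026.

\bibitem{Goranko}
V.~Goranko. Refutation systems in modal logic. \emph{Studia Logica}, 53(2), 1994.

\bibitem{GPS}
V.~Goranko, G.~Pulcini, and T.~Skura. Refutation systems: an overview and some applications to philosophical logics. In \emph{Knowledge, Proof and Dynamics}. Springer, 2020.

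\bibitem{GJLPT}
G.~Greco, P.~Jipsen, F.~Liang, A.~Palmigiano, and A.~Tzimoulis. Algebraic proof theory for LE-logics. \emph{ACM Trans. Comput. Log.}, 25(1), 2024. arXiv:1808.04642.

\bibitem{GHR}
R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem{HH}
W.~Heijltjes and D.~J.~D. Hughes. Complexity bounds for sum-product logic via additive proof nets and Petri nets. In \emph{LICS 2015}.

\bibitem{HT}
R.~Hor\v{c}\'{\i}k and K.~Terui. Disjunction property and complexity of substructural logics. \emph{Theoret. Comput. Sci.}, 412(31), 2011.

\bibitem{HRB}
H.~B. Hunt III, D.~J. Rosenkrantz, and P.~A. Bloniarz. On the computational complexity of algebra on lattices. \emph{SIAM J. Comput.}, 16(1), 1987.

\bibitem{KKS}
M.~Kanovich, S.~Kuznetsov, and A.~Scedrov. The complexity of multiplicative-additive Lambek calculus: 25 years later. In \emph{WoLLIC 2019}.

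\bibitem{Ladner}
R.~E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J. Comput.}, 6(3), 1977.

\bibitem{LMSS}
P.~Lincoln, J.~Mitchell, A.~Scedrov, and N.~Shankar. Decision problems for propositional linear logic. \emph{Ann. Pure Appl. Logic}, 56, 1992.

\bibitem{LZ}
R.~J. Lipton and Y.~Zalcstein. Word problems solvable in logspace. \emph{J. ACM}, 24(3), 1977.

\bibitem{Pentus}
M.~Pentus. Lambek grammars are context free. In \emph{LICS 1993}.

\bibitem{Ruzzo}
W.~L. Ruzzo. Tree-size bounded alternation. \emph{J. Comput. System Sci.}, 21(2), 1980.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC 1973}.

\bibitem{WD}
M.~Ward and R.~P. Dilworth. Residuated lattices. \emph{Trans. Amer. Math. Soc.}, 45, 1939.

\bibitem{Whitman}
P.~M. Whitman. Free lattices. \emph{Ann. of Math.}, 42(1), 1941.

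\end{thebibliography}

\end{document}
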